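# Graph Neural Features of Order $k$ Determine Every Graph up to $\widetilde O(n^2/k)$ Edits

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph Random Neural Features (GRNF) distinguish all non-isomorphic graphs when the order of their hidden tensors is unrestricted. We determine, up to logarithmic factors, what they retain of a graph when the order is bounded. Two $n$-node graphs that agree on all features of order $k$ become isomorphic after $O(n^2\log^2 n\,\log^3k\,/\,k)$ edits. The graphs may be directed and attributed. The same bound holds for graphs with the same multiset of induced $k$-node subgraphs, which gives an approximate reconstruction theorem for every graph and every subgraph size. A lower bound of order $n^2\log^2n/k$ holds for $k$ between $\log^2n$ and a fixed power of $n$. No test on a sample of $k$ nodes can reach an accuracy better than order $n^2/\sqrt k$. We pass this barrier with a polynomial estimator of probability vectors, whose error is almost inversely proportional to its degree and does not depend on the dimension.

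## 1. Introduction

A vector representation of graphs should ignore how the nodes are numbered and should keep different graphs apart. Invariant networks with one hidden layer meet both requirements if that layer may be a tensor of arbitrary order (Keriven & Peyré, 2019). Zambon, Alippi & Livi (2020) draw such networks at random, and obtain the GRNF embedding together with a graph metric $d_P$ that it approximately preserves.

A hidden tensor of order $k$ has $n^k$ entries, so every implementation bounds $k$. As Zambon et al. point out, $d_P$ then ceases to be a metric. Their analysis does not say whether the graphs that it confuses are similar. More generally, Keriven & Peyré (2019), following Maron et al. (2019b), leave open the approximation power of networks of bounded order.

The combinatorial form of the question concerns the *$k$-deck* of a graph, which is the multiset of its unlabeled induced $k$-node subgraphs. The $k$-deck need not determine the graph, even for $k=0.99n$ (Nýdl, 1992). How far apart can two graphs with the same $k$-deck be?

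Here, we show that the answer is $n^2/k$ edits, up to logarithmic factors. The main contributions are the following.

- Theorem 1 shows that features of order
$$k=O\big(\varepsilon^{-1}\log^2n\,\log^3(1/\varepsilon)\big)$$
determine every $n$-node graph up to $\varepsilon n^2$ edits, and so does the $k$-deck. For example, the subgraphs on one percent of the nodes determine any graph up to $O(n\log^5n)$ edits.
- Theorem 2 shows that order $\Omega(\varepsilon^{-1}\log^2n)$ is necessary for $n^{-c}\le\varepsilon\le c$, where $c>0$ is an absolute constant. This holds for all activations, parameter distributions and embedding dimensions.

Section 2 sets the notation, and Section 3 relates features to subgraph statistics. Section 4 presents Theorem 1 and its consequences. Section 5 introduces the estimator on which its proof rests, and Section 6 presents Theorem 2. Section 7 discusses earlier work. Complete proofs are in the appendices.

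## 2. Notation

We write $[n]=\{1,\dots,n\}$ and assume $n\ge2$. Logarithms are natural unless a base is shown. A graph $g\in\mathcal G(n)$ is a matrix $\mathbf A_g\in[0,1]^{n\times n}$, considered up to the action $\pi\star\mathbf A_g$ of node permutations. The matrix need not be symmetric. The normalized edit distance is
$$d_E(g_1,g_2)=\frac1{n^2}\min_\pi\sum_{x,u}\big|(\mathbf A_{g_1}-\pi\star\mathbf A_{g_2})_{xu}\big| .$$

For $X\in[n]^k$, let $\mathbf A[X]$ be the $k\times k$ matrix with entries $\mathbf A_{X_iX_j}$. We denote by $\mathcal D_k(g)$ the law of $\mathbf A_g[X]$ for uniform $X\in[n]^k$. It determines $\mathcal D_{k'}(g)$ for $k'\le k$.

For $k\le n$, the $k$-deck determines $\mathcal D_k(g)$. Indeed, one can draw the equality pattern of $X$ first, and then take its distinct entries at random from a random $k$-subset of the nodes.

Vector norms are written $|\cdot|_p$. For matrices, $\|\cdot\|_1$ is the trace norm, $\|\cdot\|_2$ is the Frobenius norm, and $[\mathbf X,\mathbf Y]=\mathbf X\mathbf Y-\mathbf Y\mathbf X$.

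## 3. Graph neural features of bounded order

**Definition 1** (Zambon et al., 2020). A *graph neural feature of order $k$* is a map
$$\psi(g;\mathbf w)=\rho_i\circ H_k\circ\rho_e\circ F_{2,k}(\mathbf A_g).$$
Here $F_{2,k}$ is an affine permutation-equivariant map from matrices to order-$k$ tensors, $H_k$ is an affine invariant map to $\mathbb R$, and the activations $\rho_e,\rho_i$ act entrywise. The vector $\mathbf w$ lists the coefficients of $F_{2,k}$ and $H_k$ in the bases of Maron et al. (2019a). It ranges over a Euclidean space $\mathcal W_k$.

Independent draws $\mathbf w_1,\mathbf w_2,\dots$ from a distribution $P$ give the GRNF map, and $P$ defines a distance:
$$\mathbf z(g)=M^{-1/2}\big(\psi(g;\mathbf w_m)\big)_{m=1}^M,\qquad d_P(g_1,g_2)^2=\mathbb E_{\mathbf w\sim P}\big[(\psi(g_1;\mathbf w)-\psi(g_2;\mathbf w))^2\big].$$

We use two assumptions.

- **(A1)** Both activations are continuous, $\rho_i$ is not constant, and $\rho_e$ tends to $0$ at $-\infty$ and to $1$ at $+\infty$.
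- **(A2)** The support of $P$ is $\mathcal W_k$.

**Lemma 1.** *Under (A1) and (A2), if $g_1,g_2\in\mathcal G(n)$ satisfy $d_P(g_1,g_2)=0$, then $\mathcal D_k(g_1)=\mathcal D_k(g_2)$.*

The proof is in Appendix A.1. It remains to understand what $\mathcal D_k(g)$ says about $g$.

## 4. An approximate reconstruction theorem for graphs

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $0<\varepsilon\le1/2$ and*
$$k\ \ge\ C\,\varepsilon^{-1}\log^2n\,\log^3(1/\varepsilon).\tag{1}$$
*If $g_1,g_2\in\mathcal G(n)$ satisfy $\mathcal D_k(g_1)=\mathcal D_k(g_2)$, then $\mathbf A_{g_1}$ and $\pi\star\mathbf A_{g_2}$ differ in at most $\varepsilon n^2$ entries for some permutation $\pi$. In particular, $d_E(g_1,g_2)\le\varepsilon$.*

Taking $\varepsilon$ to be a large constant times $\log^2n\log^3k/k$ gives the first consequence, which is trivial if this value exceeds $1/2$.

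**Corollary 1.** *For $2\le k\le n$, two $n$-node graphs with the same $k$-deck become isomorphic after $O(n^2\log^2n\,\log^3k\,/\,k)$ edits.*

The statement is informative for sparse graphs too. A graph of average degree $D$ is determined, up to a vanishing fraction of its edges, once $k\gg n\log^5n/D$. It also covers directed graphs, for which exact reconstruction can fail at $k=n-1$ (Stockmeyer, 1977).

The second consequence concerns the embedding.

**Corollary 2.** *Assume (A1), (A2) and (1). Almost surely, there are $M\in\mathbb N$ and $\gamma>0$ such that*
$$|\mathbf z(g_1)-\mathbf z(g_2)|_2\ \ge\ \gamma\,\big(d_E(g_1,g_2)-2\varepsilon\big)\qquad\text{for all }g_1,g_2\in\mathcal G(n).$$
*For every $f:\mathcal G(n)\to\mathbb R$ that is 1-Lipschitz for $d_E$, there is then a continuous $h:\mathbb R^M\to\mathbb R$ with $\sup_g|f(g)-h(\mathbf z(g))|\le\varepsilon$.*

Theorem 1 cannot be proved by distinguishing the graphs reliably from one sample of $k$ nodes. Consider cliques on $n/2$ and on $(1/2+\varepsilon)n$ nodes, both padded with isolated nodes. Their distance is at least $\varepsilon$, but their laws $\mathcal D_k$ are within $O(\varepsilon\sqrt k)$ in total variation. A test therefore needs $k=\Omega(\varepsilon^{-2})$. The proof must use the exact equality of the two laws.

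To outline it, fix a tuple of *anchor* nodes, and call the list of attributes between a node and the anchors the *signature* of that node. We ignore logarithmic factors in this paragraph. With $1/\delta$ well-chosen anchors, signatures predict all but a $\delta$-fraction of every row of the adjacency matrix. We find anchors in the two graphs for which the same prediction rule works outside a fraction $1/(\delta k)$ of the nodes, and for which the signature distributions are within $1/(\delta k)$. A node that is matched at resolution $\delta$, but not at resolution $\delta/2$, costs about $\delta n$ edits. Each dyadic resolution thus contributes $n^2/k$ edits.

The difficulty is to reach accuracy $1/(\delta k)$, rather than its square root, at all resolutions at once. The next section provides the tool, and Appendix A gives the details.

## 5. A polynomial estimator for probability vectors

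Let $(q_a)_{a\in\Omega}$ be probability vectors on a finite alphabet $\Sigma$, with $|\Omega|=N$. Let $\mathcal V_i$ be the space of real functions on $\Omega$ that are polynomials of degree at most $i$ in $q_a$. Define
$$\kappa_i(a)=\max\Big\{f(a)^2:\ f\in\mathcal V_i,\ \tfrac1N\textstyle\sum_bf(b)^2\le1\Big\}\in[1,N],\qquad Z(a)=\sum_{i=0}^re^{-\lambda i}\kappa_i(a).\tag{2}$$

**Lemma 2.** *Let $r\in\mathbb N$ and $0<\lambda\le1/2$ satisfy $Ne^{-\lambda r}\le\lambda$. There are finitely many vectors $y\in\mathbb R^\Sigma$ and nonnegative functions $\Phi_y\in\mathcal V_{3r}$ such that, for every $a\in\Omega$,*
$$\sum_y\Phi_y(a)=Z(a),\qquad \sum_y\frac{\Phi_y(a)}{Z(a)}\,|q_a-y|_1\le20\,\lambda\log\frac1\lambda .$$

The ratios $\Phi_y(a)/Z(a)$ describe a randomized estimate of $q_a$. With $\lambda=\log(Nr)/r$, its error is $O(\log(Nr)\log r/r)$, whatever the size of $\Sigma$. By comparison, selecting a hypothesis from $r$ samples guarantees an error of order $\sqrt{\log N/r}$.

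The price is the denominator. Only the numerators $\Phi_y$ are polynomials, so using them reweights the anchors by $Z$. The weight from a fine resolution can be exponentially large, and could favor bad anchors at a coarse resolution. In Appendix A.3 we modify $Z$ so that replacing one anchor changes it by a factor of at most $n^4$. A separate test at each resolution then controls this bias.

## 6. A lower bound on the order

**Theorem 2.** *There are constants $c>0$ and $n_0$ with the following property. For $n\ge n_0$ and $n^{-c}\le\varepsilon\le c$, there are simple bipartite graphs $g_1,g_2$ on $n$ nodes with $d_E(g_1,g_2)>\varepsilon$ such that, for every $k\le c\,\varepsilon^{-1}\log^2n$, they have the same $k$-deck and*
$$\psi(g_1;\mathbf w)=\psi(g_2;\mathbf w)\qquad\text{for all }\mathbf w\in\mathcal W_k\text{ and all activations.}$$

In this range, (1) is optimal up to the factor $\log^3(1/\varepsilon)$. The same holds for Corollary 2, because no function of these features approximates the 1-Lipschitz map $d_E(\cdot,g_1)$ within $\varepsilon/2$.

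The graphs contain about $1/\varepsilon$ blocks. Each block has a symmetry group of binary $d\times d$ matrices, with $d$ of order $\log n$. We impose about $d^2/\varepsilon$ parity constraints on these matrices. Any small constant fraction of the constraints can be satisfied together, so low-order features do not see their right-hand sides. A counting argument shows that different right-hand sides can give distant graphs. The proof is in Appendix B.

## 7. Related work

The closest result is due to Dahan et al. (2026). They prove that the Weisfeiler–Leman test of dimension $O(\varepsilon^{-1}\log n)$ distinguishes graphs that are $\varepsilon n^2$ edits apart. They also show that dimension $k$ can fail at distance $\Omega(n^2/k)$, which gives the same lower bound for the $k$-deck. Pikhurko & Verbitsky (2026) show that logarithmic dimension is necessary for small fixed $\varepsilon$.

The $k$-dimensional test has access to homomorphism counts from all patterns of treewidth at most $k$, however large (Dvořák, 2010). In contrast, $\mathcal D_k$ involves only patterns with at most $k$ nodes. Theorem 1 replaces treewidth by size at a polylogarithmic cost, and Theorem 2 shows that a factor $\log n$ of this cost is unavoidable.

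For patterns of bounded size, the inverse counting lemma of Borgs et al. (2008) bounds the cut distance by $O(1/\sqrt{\log k})$. It does not control the edit distance: two independent random graphs are close in the first distance and far in the second. In reconstruction theory, logarithmic decks determine almost every graph (Farhadian, 2020), and decks with $k\ge\sqrt{2n\log(2n)}$ determine every degree sequence (Groenland et al., 2021). Cotta et al. (2021) use decks to design graph representations.

The rate $1/k$ is familiar from moment matching in fixed dimension (e.g., Tian et al., 2017). Our signature distributions have very high dimension, and Lemma 2 depends instead on the number of candidates. Its proof borrows three ideas:

- the commutator identity for Christoffel–Darboux kernels (e.g., Simon, 2009);
- the inequality of Powers & Størmer (1970), applied to almost commuting operators as in Connes (1976);
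- the square-root measurement of quantum information (Hausladen & Wootters, 1994).

Allowing a denominator is analogous to postselection (Aaronson, 2005). Anchors and signature distributions come from Arora et al. (2002) and Fischer & Matsliah (2008). Lemma 5 is a container argument in the manner of Kleitman & Winston (1982). The lower bound uses locally satisfiable parity constraints, following Cai et al. (1992).

## 8. Conclusions and future work

Bounding the tensor order by $k$ costs GRNF a worst-case resolution of $n^2/k$ edits, up to logarithmic factors, and the same is true of the $k$-deck. At this level of precision, one hidden layer does as well as the $k$-dimensional Weisfeiler–Leman test.

The results concern the information carried by the features. They give neither an efficient reconstruction algorithm nor useful bounds on $M$ and $\gamma$ in Corollary 2. We also leave open whether the factor $\log^3(1/\varepsilon)$ can be removed, and whether linear functionals of $\mathcal D_k$ approximate Lipschitz functions at the same rate.

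## A. Proofs of the upper bounds

### A.1. Proof of Lemma 1

By continuity and (A2), all order-$k$ features agree on $g_1$ and $g_2$. For a $k\times k$ matrix $\mathbf\Theta$ and $b\in\mathbb R$, the map $\mathbf A\mapsto(\langle\mathbf\Theta,\mathbf A[X]\rangle+b)_{X\in[n]^k}$ is affine and equivariant. Put
$$u_e=\mathbb E_X\,\rho_e\big(\langle\mathbf\Theta,\mathbf A_{g_e}[X]\rangle+b\big),\qquad e=1,2.$$
Taking $H_k$ to be an affine function of the mean entry gives $\rho_i(\alpha u_1+\beta)=\rho_i(\alpha u_2+\beta)$ for all $\alpha,\beta$. As $\rho_i$ is not constant, $u_1=u_2$.

Multiplying $(\mathbf\Theta,b)$ by a factor tending to infinity shows that $\langle\mathbf\Theta,\mathbf A_{g_e}[X]\rangle$ has the same law for $e=1,2$. To conclude, choose $\mathbf\Theta$ so that $\langle\mathbf\Theta,\cdot\rangle$ is injective on the finite union of the supports of $\mathcal D_k(g_1)$ and $\mathcal D_k(g_2)$. ∎

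### A.2. Proof of Lemma 2

We use the Powers–Størmer inequality: positive semidefinite complex matrices satisfy $\|\mathbf X^{1/2}-\mathbf Y^{1/2}\|_2^2\le\|\mathbf X-\mathbf Y\|_1$.

Let $\mathbf P_i$ be the orthogonal projection of $\mathbb R^\Omega$ onto $\mathcal V_i$. Put $\mathbf P_{-1}=0$ and $\mathbf Q_i=\mathbf P_i-\mathbf P_{i-1}$. Since $\kappa_i(a)=N(\mathbf P_i)_{aa}$, the positive semidefinite matrix
$$\mathbf K=N\sum_{i=0}^re^{-\lambda i}\mathbf P_i$$
has diagonal $Z$. Its range is $\mathcal V_r$. For $\sigma\in\Sigma$, let $\mathbf M_\sigma$ be the diagonal matrix with entries $q_a(\sigma)$. These matrices are positive semidefinite, sum to $\mathbf I$, and map $\mathcal V_i$ into $\mathcal V_{i+1}$.

**1) A commutator bound for every prior.** Let $\xi$ be any probability distribution on $\Omega$. Put
$$\mathbf D=\operatorname{diag}\big(\sqrt{\xi_a/Z(a)}\big),\qquad \mathbf\Gamma=\mathbf D\mathbf K\mathbf D,\qquad h_i=N\operatorname{tr}(\mathbf D\mathbf P_i\mathbf D).$$
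Then $\operatorname{tr}\mathbf\Gamma=\sum_{i=0}^re^{-\lambda i}h_i=1$. Also $0\le h_i\le N$, because $Z\ge1$.

The inclusions $\mathbf M_\sigma\mathcal V_{i-1}\subseteq\mathcal V_i$ and $\mathbf M_\sigma\mathcal V_i\subseteq\mathcal V_{i+1}$ give $(\mathbf I-\mathbf P_i)\mathbf M_\sigma\mathbf P_i=\mathbf Q_{i+1}\mathbf M_\sigma\mathbf Q_i$. Subtracting the transpose,
$$[\mathbf M_\sigma,\mathbf P_i]=\mathbf Q_{i+1}\mathbf M_\sigma\mathbf Q_i-\mathbf Q_i\mathbf M_\sigma\mathbf Q_{i+1}.$$
From $\|\mathbf X^\top\mathbf Y\|_1\le\frac12(\|\mathbf X\|_2^2+\|\mathbf Y\|_2^2)$ we obtain
$$\sum_\sigma\|\mathbf D[\mathbf M_\sigma,\mathbf P_i]\mathbf D\|_1\le\sum_\sigma\Big(\|\mathbf M_\sigma^{1/2}\mathbf Q_{i+1}\mathbf D\|_2^2+\|\mathbf M_\sigma^{1/2}\mathbf Q_i\mathbf D\|_2^2\Big)=\frac{h_{i+1}-h_{i-1}}N .$$
Let $\nu_\sigma=\|[\mathbf M_\sigma,\mathbf\Gamma]\|_1$. As $\mathbf D$ commutes with $\mathbf M_\sigma$, summing over $i$ and shifting the index yields
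$$\sum_\sigma\nu_\sigma\le\sum_{i=0}^re^{-\lambda i}(h_{i+1}-h_{i-1})\le e^\lambda-e^{-\lambda}+2Ne^{-\lambda r}\le5\lambda.\tag{3}$$

**2) From commutators to distances.** Let $\mathbf R=\mathbf\Gamma^{1/2}$. The numbers $(\mathbf R_{ab})^2$ sum to one. Draw $(a,b)$ from this distribution, and put $\Delta_\sigma=q_a(\sigma)-q_b(\sigma)$.

For $s\ge0$, apply the Powers–Størmer inequality to $\mathbf\Gamma$ and $e^{\mathrm is\mathbf M_\sigma}\mathbf\Gamma e^{-\mathrm is\mathbf M_\sigma}$. The derivative of the latter in $s$ has trace norm $\nu_\sigma$, so
$$2\,\mathbb E[1-\cos(s\Delta_\sigma)]\le s\,\nu_\sigma .$$
If $|\Delta|\ge u>0$, then $u\int_0^{2/u}(1-\cos s\Delta)\,ds\ge1$. Therefore $\mathbb P(|\Delta_\sigma|\ge u)\le\nu_\sigma/u$.

For a probability vector $p$ on $\Sigma$, define the truncated distance
$$\Delta^p(a,b)=\sum_\sigma\min\{|q_a(\sigma)-q_b(\sigma)|,\,2p(\sigma)\}.$$
Bound the tail of $|\Delta_\sigma|$ by $1$ below $2\lambda p(\sigma)$, and by $\nu_\sigma/u$ between $2\lambda p(\sigma)$ and $2p(\sigma)$. Integrating and using (3),
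$$\sum_{a,b}(\mathbf R_{ab})^2\,\Delta^p(a,b)\le\lambda':=2\lambda+5\lambda\log(1/\lambda).\tag{4}$$

**3) Removing the prior.** Fix $p$. Consider the compact convex set of families $\mathbf\Pi=(\mathbf\Pi_b)_{b\in\Omega}$ of real positive semidefinite matrices with sum $\mathbf I$. Define
$$\phi_b(a)=(\mathbf K^{1/2}\mathbf\Pi_b\mathbf K^{1/2})_{aa},\qquad \operatorname{loss}(\mathbf\Pi,a)=\sum_b\frac{\phi_b(a)}{Z(a)}\Delta^p(a,b).$$
Each $\phi_b$ is a sum of squares of elements of $\mathcal V_r$, and $\sum_b\phi_b=Z$.

Given $\xi$, take a polar decomposition $\mathbf K^{1/2}\mathbf D=\mathbf U\mathbf R$ with $\mathbf U$ orthogonal. Let $\mathbf\Pi_b$ project onto column $b$ of $\mathbf U$. Then $\xi_a\phi_b(a)/Z(a)=(\mathbf R_{ab})^2$, and (4) gives $\sum_a\xi_a\operatorname{loss}(\mathbf\Pi,a)\le\lambda'$.

This sum is bilinear in $(\mathbf\Pi,\xi)$. By the minimax theorem, a single $\mathbf\Pi$ has $\operatorname{loss}(\mathbf\Pi,a)\le\lambda'$ for all $a$. Denote its functions by $\phi^p_b\in\mathcal V_{2r}$.

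**4) Removing the truncation.** Let $\ell_c(a)$ be the probability that $c\in\Omega$ is the maximum-likelihood estimate from $r$ independent draws of $q_a$, with ties broken in a fixed order. Then $\ell_c\in\mathcal V_r$ and $\sum_c\ell_c=1$.

Put $\mathsf h(a,c)=\sum_\sigma(\sqrt{q_a(\sigma)}-\sqrt{q_c(\sigma)})^2\le2$. Markov's inequality for the square root of the likelihood ratio gives
$$\ell_c(a)\le\Big(\sum_\sigma\sqrt{q_a(\sigma)q_c(\sigma)}\Big)^r\le e^{-r\,\mathsf h(a,c)/2}.$$
Splitting according to whether $\mathsf h(a,c)\le2\lambda$, we get $\sum_c\ell_c(a)\mathsf h(a,c)\le2\lambda+2Ne^{-\lambda r}\le4\lambda$.

For each pair $(b,c)$, give the coordinatewise minimum $y=\min(q_b,2q_c)$ the weight $\ell_c\,\phi_b^{q_c}\in\mathcal V_{3r}$, adding the weights of equal vectors. The weights sum to $Z$. Since $(u-2v)_+\le2(\sqrt u-\sqrt v)^2$ for $u,v\ge0$,
$$|q_a-y|_1\le|(q_a-2q_c)_+|_1+\Delta^{q_c}(a,b)\le2\,\mathsf h(a,c)+\Delta^{q_c}(a,b).$$
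The mean error is at most $8\lambda+\lambda'\le20\lambda\log(1/\lambda)$. ∎

### A.3. Estimating signature distributions

Fix $g_1,g_2\in\mathcal G(n)$, with disjoint node sets $V_1,V_2$. For nodes $x,u$ of the same graph, put $\operatorname{at}(x,u)=(\mathbf A_{xu},\mathbf A_{ux})$. Let $\Xi$ be the finite set of values that occur in either graph, and let $\Omega_t=V_1^t\cup V_2^t$.

For $S=(s_1,\dots,s_t)\in V_e^t$ and $x\in V_e$, the signature of $x$ is
$$\tau_S(x)=(\operatorname{at}(x,s_1),\dots,\operatorname{at}(x,s_t))\in\Xi^t .$$
Let $q_S$ be its law for uniform $x\in V_e$.

Call $\Phi:\Omega_t\to\mathbb R$ *$m$-local* if there is one function $f$ such that, for both $e=1,2$ and all $S\in V_e^t$,
$$\Phi(S)=\mathbb E_{W\in V_e^m}\,f(\mathbf A_{g_e}[S,W]),$$
where $W$ is uniform. The following facts are immediate.

- The $m$-local functions form a vector space that grows with $m$.
- Each coordinate of $q_S$ is 1-local.
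- The product of an $m$-local and an $m'$-local function is $(m+m')$-local.
- Summing an $m$-local function over $m'$ of its anchors gives an $(m+m')$-local function of the others.

If $\mathcal D_k(g_1)=\mathcal D_k(g_2)$ and $t+m\le k$, then every $m$-local $\Phi$ satisfies
$$\sum_{S\in V_1^t}\Phi(S)=\sum_{S\in V_2^t}\Phi(S).\tag{5}$$

**Lemma 3.** *Let $1\le t\le r$ and $0<\lambda\le1/2$ satisfy $2n^{2t}e^{-\lambda r}\le\lambda$. There are finitely many vectors $y\in\mathbb R^{\Xi^t}$ and nonnegative $4r$-local functions $\widetilde\Phi_y$ on $\Omega_t$, with positive sum $\widetilde Z$, such that:*

*(a) $\sum_y\widetilde\Phi_y(S)\,|q_S-y|_1\le20\lambda\log(1/\lambda)\,\widetilde Z(S)$ for every $S$;*

*(b) $\widetilde Z(S)\le n^{4h}\widetilde Z(S')$ whenever $S,S'$ lie in the same graph and differ in $h$ positions.*

*Proof.* **1)** For each $0\le m\le t$, apply Lemma 2 to the vectors $q_S$, $S\in\Omega_{t+m}$, with the same $r$ and $\lambda$. Write $Z$ for all the resulting functions (2), and put $\alpha=\sum_{i=0}^re^{-\lambda i}$. On $\Omega_{t+m}$ we have $\alpha\le Z\le2n^{t+m}\alpha$.

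Reordering the anchors permutes the coordinates of $q_S$, and so does not change $Z$. Moreover, $Z(S)\le Z(S,u)$ for every node $u$ of the same graph. Indeed, $q_S$ is a marginal of $q_{(S,u)}$. Every polynomial admissible in (2) for the shorter tuples is therefore admissible for the longer ones, with the same mean square.

**2)** For $S\in V_e^t$, define
$$\widetilde Z(S)=\sum_{m=0}^tn^{-3m}\sum_{U\in V_e^m}Z(S,U).$$
Split each $Z(S,U)$ into the weights given by Lemma 2. Replace each estimate by its marginal on the first $t$ coordinates, which does not increase its $\ell_1$ error. Collecting the weights of equal estimates defines $\widetilde\Phi_y$. These functions are $(3r+t)$-local and satisfy (a).

**3)** Let $S,S'$ differ on a set $I$ of $h\ge1$ positions. For $U\in V_e^m$ with $m\le t-h$, step 1 gives $Z(S,U)\le Z(S',U,S_I)$. These terms of $\widetilde Z(S)$ therefore total at most $n^{3h}\widetilde Z(S')$. The other terms total at most
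$$\sum_{m=t-h+1}^t2\alpha n^{t-m}\le4\alpha n^{h-1}\le4n^{h-1}\widetilde Z(S').$$
Since $n^{3h}+4n^{h-1}\le n^{4h}$, this proves (b). ∎

### A.4. Choosing and testing anchors

Let $L=\lceil5\log n\rceil$. In this subsection $\delta=2^{-j}$ for an integer $j\ge1$, and $t=L/\delta$. Given a prediction rule $\varphi:\Xi^t\times\Xi^t\to\Xi$, a tuple $S\in V_e^t$ and a node $x\in V_e$, define the error set
$$E_S(x)=\{u\in V_e:\ \operatorname{at}(x,u)\ne\varphi(\tau_S(x),\tau_S(u))\}.$$

**Lemma 4.** *There are $S^\circ\in V_1^t$ and a rule $\varphi$ such that $|E_{S^\circ}(x)|\le2\delta n$ for every $x\in V_1$.*

*Proof.* Let $u$ be uniform in $V_1$, and start with the empty tuple $S$. While some $x$ has conditional entropy $\mathrm H(\operatorname{at}(x,u)\mid\tau_S(u))>\delta$, append $x$ to $S$. Each step increases $\mathrm H(\tau_S(u))\le\log n$ by more than $\delta$, so there are at most $\delta^{-1}\log n$ steps.

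Next, append $\lceil2\delta^{-1}\log n\rceil$ random nodes. By a union bound, they can be chosen so that any $x,x'$ with equal signatures satisfy $\operatorname{at}(x,u)\ne\operatorname{at}(x',u)$ for at most $\delta n$ nodes $u$. Pad the tuple to length $t$, obtaining $S^\circ$.

All the conditional entropies are still at most $\delta$. Every distribution $p$ satisfies $1-\max p\le\mathrm H(p)$. Hence, for each $x$, some function $f_x$ of $\tau_{S^\circ}(u)$ predicts $\operatorname{at}(x,u)$ with error probability at most $\delta$. Choose a node $x_\sigma$ for each signature $\sigma$ that occurs, and put $\varphi(\sigma,\sigma')=f_{x_\sigma}(\sigma')$. Define $\varphi$ arbitrarily elsewhere. Replacing $x$ by $x_\sigma$ and applying $f_{x_\sigma}$ each cause at most $\delta n$ errors. ∎

Fix this rule $\varphi$ for both graphs. For $S\in V_e^t$, say that $W\in V_e^r$ *accepts* $S$ if, for every $i$, at most $5\delta r$ indices $i'$ have $W_{i'}\in E_S(W_i)$. Let $\operatorname{acc}(S)$ be the probability that a uniform $W$ accepts $S$. This function is $r$-local.

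**Lemma 5.** *Assume $\delta r\ge2\log(2r)$. Then $\operatorname{acc}(S^\circ)\ge1/2$. Moreover, for every $S\in V_e^t$ with $\operatorname{acc}(S)>0$ there is a set $B\subseteq V_e$ such that*
$$|E_S(x)\setminus B|\le10\delta n\quad\text{for all }x\in V_e\setminus B,\tag{6}$$
$$\frac{|B|}n\le\frac8r\Big(\log\frac1{\operatorname{acc}(S)}+\frac{\log n}\delta\Big).\tag{7}$$

*Proof.* **1)** For $S^\circ$, condition on $W_i$. The number of $i'\ne i$ with $W_{i'}\in E_{S^\circ}(W_i)$ is binomial with mean at most $2\delta r$. By the Chernoff bound, it reaches $4\delta r$ with probability at most $e^{-2\delta r/3}\le1/(2r)$. As $\delta r\ge1$, a union bound over $i$ proves the first claim.

**2)** For $U\subseteq V_e$, put
$$B_0(U)=\bigcup_{x\in U}E_S(x),\qquad B(U)=B_0(U)\cup\{x:\ |E_S(x)\setminus B_0(U)|>10\delta n\}.$$
Every $B(U)$ satisfies (6).

Suppose that $W$ accepts $S$. Start with $U=\emptyset$, and add entries $x$ of $W$ to $U$ as long as one has $|E_S(x)\setminus B_0(U)|>10\delta n$. At the end, $|B_0(U)|\ge10\delta n|U|$, so $|U|\le1/(10\delta)$. Every entry of $W$ that lies in $B(U)$ lies in $B_0(U)$. Therefore
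$$\#\{i:\ W_i\in B(U)\}\le5\delta r|U|\le\frac{r|B(U)|}{2n}.$$

For a fixed $U$, the Chernoff bound shows that this count is at most $r|B(U)|/(2n)$ with probability at most $e^{-r|B(U)|/(8n)}$. There are at most $n^{1/\delta}$ sets $U$ of the allowed size. Hence one of them satisfies $\operatorname{acc}(S)\le n^{1/\delta}e^{-r|B(U)|/(8n)}$, which is (7). ∎

### A.5. Proof of Theorem 1

**1) Parameters.** We may assume $\varepsilon\ge1/(2n^2)$, since at that value the conclusion is already isomorphism. Let $J=\lceil\log_2(120/\varepsilon)\rceil$, so that $J=O(\log n)$. For $j\in[J]$, put
$$\delta_j=2^{-j},\qquad t_j=2^jL,\qquad T_j=t_1+\dots+t_j\le2t_j,\qquad \lambda_j=\frac{2^{j-J}}{1000J^2}.$$
Then $\log(1/\lambda_j)\le10J$, and hence
$$20\lambda_j\log(1/\lambda_j)\le2^{j-J}/(4J).\tag{8}$$

Let $r=\lceil C_0J^22^JL\log n\rceil$, where $C_0$ is a large absolute constant. We have $\lambda_jr\ge10^{-3}C_0t_j\log n$. For $C_0$ large enough, every $j$ satisfies
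$$T_j\le r,\qquad 2n^{2T_j}e^{-\lambda_jr}\le\lambda_j,\qquad \delta_jr\ge2\log(2r).$$
For $C$ large enough, (1) gives $k\ge6Jr$.

Apply Lemma 3 with $(T_j,r,\lambda_j)$ to obtain $\widetilde\Phi^j_y$ and $\widetilde Z_j$. Apply Lemmas 4 and 5 with $\delta_j$ to obtain a rule $\varphi_j$ and a function $\operatorname{acc}_j$.

**2) Two distributions with a common marginal.** Write $S\in V_e^{T_J}$ in blocks $(S_1,\dots,S_J)$ of lengths $t_1,\dots,t_J$, and put $S_{\le j}=(S_1,\dots,S_j)$. For a sequence of estimates $y=(y_1,\dots,y_J)$, define
$$\Lambda(S,y)=\prod_{j=1}^J\operatorname{acc}_j(S_j)\,\widetilde\Phi^j_{y_j}(S_{\le j}).$$
For fixed $y$, this function is nonnegative and $5Jr$-local. By (5), its sum over $S$ is the same in both graphs. The total over $(S,y)$ is positive in $g_1$, by the first claim of Lemma 5.

Normalizing gives distributions $\mathbb P_1,\mathbb P_2$ on pairs $(S,y)$, one for each graph, under which $y$ has the same law. Given $S$, the estimate $y_j$ has law $\widetilde\Phi^j_{y_j}(S_{\le j})/\widetilde Z_j(S_{\le j})$. Lemma 3(a) and (8) give
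$$\mathbb E_e\,|q_{S_{\le j}}-y_j|_1\le2^{j-J}/(4J),\qquad e=1,2.\tag{9}$$

**3) The exceptional sets are small.** The law of $S$ is proportional to $\prod_j\operatorname{acc}_j(S_j)\widetilde Z_j(S_{\le j})$. By Lemma 3(b), changing the block $S_j$ changes $\prod_i\widetilde Z_i(S_{\le i})$ by a factor of at most $n^{4Jt_j}$.

The sum of $\operatorname{acc}_j$ over $V_1^{t_j}$ is at least $1/2$. By (5), so is its sum over $V_2^{t_j}$. Conditioning on the other blocks, we therefore have
$$\mathbb P_e(S_j=s)\le2n^{4Jt_j}\operatorname{acc}_j(s)\qquad\text{for all }s\in V_e^{t_j}.$$
It follows that $\mathbb E_e[1/\operatorname{acc}_j(S_j)]\le2n^{(4J+1)t_j}$.

Let $B_j$ be the set that Lemma 5 assigns to $S_j$. By (7) and Jensen's inequality, for $C_0\ge224$,
$$\mathbb E_e\frac{|B_j|}n\le\frac{8(4J+3)\,t_j\log n}r\le\frac{2^{j-J}}{4J}.\tag{10}$$

**4) Selecting anchors in both graphs.** Draw $y$ from its common law. Then draw $S$ from $\mathbb P_1(\cdot\mid y)$ and $S'$ from $\mathbb P_2(\cdot\mid y)$. Let $B_j\subseteq V_1$ and $B_j'\subseteq V_2$ be their exceptional sets, and put
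$$\eta_j=|q_{S_{\le j}}-q_{S'_{\le j}}|_1+\frac{|B_j|+|B'_j|}n .$$
By (9) and (10), $\mathbb E\,\eta_j\le2^{j-J}/J$. Fix an outcome with
$$\sum_{j=1}^J2^{-j}\eta_j\le2^{-J}.\tag{11}$$

**5) Matching the nodes.** For $j=J,J-1,\dots,1$, match as many still unmatched pairs $(x,x')\in V_1\times V_2$ with $\tau_{S_{\le j}}(x)=\tau_{S'_{\le j}}(x')$ as possible. Match the remaining nodes arbitrarily. This gives a bijection $\pi:V_1\to V_2$.

Pairs matched before stage $j$ also agree at stage $j$. Hence exactly $\frac n2|q_{S_{\le j}}-q_{S'_{\le j}}|_1$ nodes of $V_1$ are unmatched after that stage.

Say that $x\in V_1$ *fails at $j$* if $\tau_{S_{\le j}}(x)\ne\tau_{S'_{\le j}}(\pi x)$, or $x\in B_j$, or $\pi x\in B'_j$. At most $\eta_jn$ nodes fail at $j$. Let $\operatorname{lev}(x)$ be the largest $j\in\{0,\dots,J\}$ such that $x$ fails at none of $1,\dots,j$. For $j<J$, at most $\eta_{j+1}n$ nodes have level $j$.

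**6) Counting the edits.** Call $(x,u)$ a *mismatch* if $\operatorname{at}(x,u)\ne\operatorname{at}(\pi x,\pi u)$. This relation is symmetric.

Let $\operatorname{lev}(u)\ge\operatorname{lev}(x)=j\ge1$. The rule $\varphi_j$ makes the same prediction for $(x,u)$ and for $(\pi x,\pi u)$. A mismatch therefore forces
$$u\in E_{S_j}(x)\setminus B_j\qquad\text{or}\qquad\pi u\in E_{S'_j}(\pi x)\setminus B'_j .$$
By (6), a node of level $j$ has at most $20\cdot2^{-j}n$ mismatches with nodes of level at least $j$. This bound is trivial for $j=0$. By symmetry and (11), the number of mismatches is at most
$$40n^2\Big(2^{-J}+\sum_{j=0}^{J-1}2^{-j}\eta_{j+1}\Big)\le120\cdot2^{-J}n^2\le\varepsilon n^2.\qquad∎$$

### A.6. Proof of Corollary 2

The set of pairs with $d_E\ge2\varepsilon$ is compact. By Theorem 1 and Lemma 1, each such pair is separated by some order-$k$ feature. The sequence $(\mathbf w_m)$ is almost surely dense in $\mathcal W_k$. On this event, each pair is separated by some $\psi(\cdot;\mathbf w_m)$, by continuity in $\mathbf w$.

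By compactness, finitely many features separate all these pairs, and $|\mathbf z(g_1)-\mathbf z(g_2)|_2$ is at least some $\gamma>0$ on them. Since $d_E\le1$, the first claim follows.

Now put $h(\mathbf v)=\varepsilon+\min_g\{f(g)+|\mathbf v-\mathbf z(g)|_2/\gamma\}$. This function is Lipschitz. At $\mathbf v=\mathbf z(g')$, the minimum lies between $f(g')-2\varepsilon$ and $f(g')$. ∎

## B. Proof of Theorem 2

Put $d=\lfloor\frac14\log_2n\rfloor$, $m=\lfloor1/(4096\varepsilon)\rfloor$ and $N=C_1md^2$, where $C_1$ is a large absolute integer fixed in step 5. For $c$ small and $n$ large, we have $m\ge1$ and $N\le2^{d/4}$. Linear algebra in this appendix is over $\mathbb F_2$.

**1) Parity constraints.** Let $Q=(Q_{s,j})$, with $s\in\{1,2\}$ and $j\in[m]$, range over families of $d\times d$ matrices. For $i\in[N]$ and $s\in\{1,2\}$, choose $j_{is}\in[m]$ and $a_{is},v_{is}\in\mathbb F_2^d$ independently and uniformly. Define the linear forms
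$$\chi_i(Q)=\sum_{s=1}^2v_{is}^\top Q_{s,j_{is}}a_{is}.$$
With probability $1-o(1)$, the vectors $a_{i1}$ are distinct and the vectors $v_{i1}$ are nonzero. Let $c_1=1/(484eC_1)$. We claim that, with probability at least $2/3$, any at most $c_1md^2$ of the forms are linearly independent.

Let $Y=\frac1m\sum_j2^{-\operatorname{rank}Q_{1,j}}$ for uniform $Q$. Every matrix $Q'$ satisfies $\mathbb E_{a,v}(-1)^{v^\top Q'a}=2^{-\operatorname{rank}Q'}$. Thus, for a set $I$ of $\ell\ge1$ indices,
$$\mathbb P\Big(\sum_{i\in I}\chi_i=0\Big)=\mathbb E\,\mathbb E_Q(-1)^{\sum_{i\in I}\chi_i(Q)}=(\mathbb E\,Y^\ell)^2 .$$

A uniform matrix has rank at most $d/2$ with probability at most $2^{d-d^2/4}$, by a union bound over sets of spanning columns. Let $R$ count the matrices $Q_{1,j}$ of such rank. For large $n$,
$$\mathbb E\,e^{d^2R/10}\le\big(1+2^{d-d^2/4}e^{d^2/10}\big)^m\le2 .$$
Using $x^\ell\le(\ell/e)^\ell e^x$, we get $(\mathbb E\,R^\ell)^{1/\ell}\le10\ell/d^2$. Since $Y\le2^{-d/2}+R/m$ and $md^2\le2^{d/2}$, it follows that $(\mathbb E\,Y^\ell)^{1/\ell}\le11\ell/(md^2)$. The claim therefore fails with probability at most
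$$\sum_{1\le\ell\le c_1md^2}\Big(\frac{eN}\ell\Big)^\ell\Big(\frac{11\ell}{md^2}\Big)^{2\ell}\le\sum_{\ell\ge1}4^{-\ell}=\frac13 .$$
Fix a choice with all the stated properties.

**2) The graphs.** A *left label* is a tuple $(s,j,\alpha,\beta,\theta)$ with $s\in\{1,2\}$, $j\in[m]$, $\alpha,\beta\in\mathbb F_2^d$ and $\theta\in\mathbb F_2$. It belongs to *block* $(s,j)$. A *right label* is a tuple $(i,y_1,y_2,\theta')$ with $i\in[N]$, $y_1,y_2\in\mathbb F_2^d$ and $\theta'\in\mathbb F_2$. It belongs to *gadget* $i$. Two such labels are adjacent when
$$j=j_{is}\qquad\text{and}\qquad\alpha^\top a_{is}+\beta^\top y_s+\theta+\theta'=1 .$$

For $b\in\mathbb F_2^N$, let $\mathcal R_b$ be the set of right labels with $v_{i1}^\top y_1+v_{i2}^\top y_2=b_i$. It has $2^{2d}$ labels in each gadget.

The bipartite graph $g_b$ has equally many copies of every left label, and equally many copies of every label of $\mathcal R_b$. The two multiplicities are as large as possible with at most $n/2$ nodes on each side. For large $n$, each side then has at least $n/4$ nodes. We add isolated nodes to reach $n$ in total.

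Flipping $\theta$ or $\theta'$ shows that every node of gadget $i$ is adjacent to exactly half of block $(s,j_{is})$, and conversely. The degree of a node thus depends only on its block or gadget, and not on $b$.

**3) All the graphs have the same features.** For any $Q$, the substitutions
$$\alpha\mapsto\alpha+Q_{s,j}^\top\beta,\qquad y_s\mapsto y_s+Q_{s,j_{is}}a_{is}$$
preserve blocks, gadgets and adjacency. They add $\chi_i(Q)$ to the parity that defines gadget $i$.

Let $k\le c_1md^2$, and let $I$ be a set of at most $k$ gadgets. By step 1, some $Q$ has $\chi_i(Q)=b_i$ for all $i\in I$. This gives an isomorphism between the graphs obtained from $g_0$ and $g_b$ by deleting the gadgets outside $I$. It preserves the degrees taken in the full graphs.

Apply this isomorphism to the $k$-tuples that meet exactly the gadgets in $I$. As $I$ varies, we obtain a bijection between the $k$-tuples of $g_0$ and those of $g_b$. It preserves equality patterns, induced matrices and degrees. In particular, the $k$-decks agree.

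In the basis of Maron et al. (2019a), the entry of $F_{2,k}(\mathbf A)$ at a tuple $X$ is an affine combination of sums of entries $\mathbf A_{xu}$. In each sum, each of $x,u$ is either a specified member of $X$ or ranges outside $X$, and it is prescribed whether $x=u$. The coefficients depend only on the equality pattern of $X$. For a simple graph, these sums are determined by that pattern, by $\mathbf A[X]$, by the degrees of the nodes of $X$, and by the number of edges. The coefficients of $H_k$ also depend only on equality patterns. Hence all features of order $k$ agree on $g_0$ and $g_b$.

**4) A good matching has a short record.** Suppose, for a contradiction, that $d_E(g_0,g_b)\le\varepsilon$ for every $b$. Fix $b$ and an optimal bijection $\pi$ from $g_0$ to $g_b$. Add a symbol $*$, adjacent to nothing, to the set of all right labels. For a node $x$ of $g_0$, let $\zeta_b(x)$ be the label of $\pi x$ if $\pi x$ is a right node, and $*$ otherwise.

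For a right label $\zeta$, let $D(x,\zeta)$ be the fraction of nodes $u$ of $g_0$ with two properties:

- $\pi u$ is a left node;
- the adjacency of $x$ and $u$ differs from that of $\zeta$ and the label of $\pi u$.

Then $\sum_xD(x,\zeta_b(x))\le\varepsilon n$.

On each block, adjacency to a right label is an affine function of $(\alpha,\beta,\theta)$. Since the $a_{i1}$ are distinct, distinct right labels give distinct functions on some block. They therefore disagree on at least half of it. A block has at least $n/(8m)$ nodes, so
$$D(x,\zeta)+D(x,\zeta')\ge\gamma:=\frac1{16m}\qquad\text{for }\zeta\ne\zeta'.$$
Call $x$ *regular* if $D(x,\zeta_b(x))\le\gamma/4$. At most $64\varepsilon mn$ nodes are not regular. For regular $x$, every other label has $D(x,\zeta)\ge3\gamma/4$.

Estimate $D$ from $t=\lceil1000\,m\log n\rceil$ independent uniform nodes $u$. By the Chernoff bounds, a value at most $\gamma/4$ is estimated below $\gamma/2$, and a value at least $3\gamma/4$ is estimated above $\gamma/2$, except with probability $e^{-t\gamma/24}<n^{-2}$. There are at most $n^2$ pairs $(x,\zeta)$, so some sample succeeds for all of them.

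The *record* of $b$ lists these $t$ nodes, each with the left label of its image or with a mark saying that the image is not a left node. The record determines all the estimates. It therefore determines a decoding of the nodes of $g_0$ that equals $\zeta_b(x)$ at every regular $x$. There are at most $n^{2t}$ records.

**5) Counting.** By Hoeffding's inequality, a Hamming ball of radius $N/4$ contains at most a fraction $e^{-N/8}$ of $\mathbb F_2^N$. Greedy selection thus gives at least $e^{N/8}$ vectors at pairwise distance at least $N/4$. Choose $C_1$ so that $e^{N/8}>n^{2t}$, which is possible because $t\log n=O(md^2)$.

Two of the selected vectors, $b$ and $b'$, then share a record. Hence $\zeta_b$ and $\zeta_{b'}$ differ on at most $128\varepsilon mn\le n/32$ nodes. However, at least $n/16$ nodes of $g_b$ have labels in $\mathcal R_b\setminus\mathcal R_{b'}$, and $\zeta_{b'}$ takes none of these values. This is a contradiction.

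Some $b$ therefore has $d_E(g_0,g_b)>\varepsilon$. Since $c_1md^2\ge c\,\varepsilon^{-1}\log^2n$ for small enough $c$, the graphs $g_0$ and $g_b$ prove the theorem. ∎
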